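# The Histogram of One Node Determines Its Entire Upstream Network under Generic Saturating Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study topology inference over logistic-type nonlinear stochastic networks when as few as one node is observed. The nodes share a known gate and a known response function, both continuous and saturating. They are driven by i.i.d. noise with a known, sufficiently regular law, for example Gaussian. We prove that, for almost every such pair of functions, the stationary one-dimensional distribution of a node determines the whole network upstream of it: the number of nodes, the digraph and all weights, up to relabeling. One exceptional set of functions serves for all finite networks, so nothing is assumed about depth, sparsity, symmetry or the weights. An exhaustive-search estimator recovers the network from one trajectory. We also give two results for networks without a gate, using the law of the whole observed process. For almost every known response, we characterize exactly which networks are indistinguishable. For nondegenerate stable networks with self-loops and Gaussian noise, we identify the digraph even when the responses are unknown, provided each is the identity plus a nonconstant saturating term.

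## I. Introduction

In a networked dynamical system, every node is driven by its neighbors, and topology inference seeks to recover these links from recorded activity. In neuroscience and epidemiology, most nodes cannot be recorded, and even their number is unknown.

We consider the logistic-type model of Santos, Matta and Sayed [1], with nonlinearities common to all nodes:
$$
\boxed{\ \mathbf y_{i,n+1}=\sigma\Big(g(\mathbf y_{i,n})\sum_{j=1}^N a_{ij}\,h(\mathbf y_{j,n})+\mathbf x_{i,n+1}\Big)\ }\tag{1}
$$
Its ingredients are the following.

— $\mathbf y_{i,n}$ is the state of node $i$ at time $n$, and $\mathbf x_{i,n}$ is unobserved noise.

— $A=[a_{ij}]$ is a real interaction matrix. Its digraph has an edge $j\to i$ when $a_{ij}\ne0$.

— The *response* $h$ shapes what a node transmits, and the *gate* $g$ scales what it receives.

— $\sigma$ is a known invertible activation.

Under integrability, nondegeneracy and stability conditions, [1] shows that a generalized Granger estimator recovers $A$ when all nodes are observed. For partial observation, that work aims at the subgraph of observed nodes. It reports both numerical successes and failures, and leaves guarantees open.

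Behind this lies a question that does not depend on any estimator: how much of a nonlinear network is determined by the activity of a few nodes? Nodes with no directed path to an observed node leave no trace. We show that, for generic saturating nonlinearities and regular noise, everything else can be determined.

## II. Main Results

Call the observed nodes *probes* and the others *latent*. Assume that each probe has an incoming edge, and discard the nodes with no path to a probe. Suppose that $g$, $h$ and the noise law are known and satisfy Assumptions 1 and 2 below. Theorem 1 states that, for almost every pair $(g,h)$ and simultaneously for all finite networks $A$ and $B$,
$$
\boxed{\ \text{same stationary law of the probes at one instant}\iff A=B\text{ up to relabeling latent nodes}\ }
$$
One probe is enough, and the time order of its samples is not used. The genericity concerns only the nonlinearities. The theorem therefore covers highly symmetric graphs and the uniform averaging weights used in [1], which a result for generic weights could miss.

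The proof has two parts. A dimension count shows that the exceptional pairs $(g,h)$ are negligible unless two different networks agree on a whole finite-codimensional manifold of pairs. On such a manifold, a high-frequency limit lets us replace $g$ and $h$ *in the last time step only* by test functions of our choice. Suitable test functions reveal the weights of the next layer of nodes and its joint law, up to symmetry. The argument can then be repeated to any depth.

Three further results complete the picture.

— If $g\equiv1$, then for almost every $h$ the law of the probed process determines the network exactly up to *time-varying* relabeling (Theorem 2).

— Let $g\equiv1$, let the noise be Gaussian, and let each response be the identity plus an unknown nonconstant saturating term. Among stable networks with self-loops that satisfy an explicit generic condition, one node's process determines the digraph (Theorem 3).

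— In the setting of Theorem 1, a minimum-distance estimator almost surely finds the exact digraph after finitely many samples, without knowing $N$. For almost all weights, its error is $O(n^{-1/2}\log n)$ (Theorem 4). We make no claim of efficiency as $N$ grows.

## III. Related Work

### A. Graph Learning with Latent Nodes

For linear dynamics with symmetric interaction matrices, the subgraph of probed nodes can be recovered under conditions on the graph or on the noise [2]–[4]. Non-Gaussian noise gives identifiability of the observed block of a linear system when there are no more latent than observed components, under further genericity conditions [5]. Latent nodes themselves can be recovered in polytrees [6]. Likelihood methods for nonlinear networks with hidden units are developed in [7].

### B. Identification of Nonlinear Networks

The input–output map of a neural network determines its weights under nondegeneracy conditions, both for recurrent networks [8] and for deep tanh networks [9]. Vizuete and Hendrickx [10] show that measuring the sinks identifies the nonlinear edge functions of a known acyclic graph when all nodes are excited; see [11] for continuous time. These results are the closest to ours in their conclusions, but they require known inputs. Here the inputs are unobserved, the graph is unknown, and cycles are allowed.

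### C. Identification from Invariant Laws

Steady-state laws of the full state are used to identify linear non-Gaussian autoregressions in [12] and causal diffusions in [13]. For deterministic systems, the invariant law in delay coordinates of a generic observable determines the dynamics on the support up to conjugacy [14]. That result builds on embedding theory [15], where the observable may depend on all coordinates. Our observable is a fixed coordinate, and the conclusion concerns the graph itself.

We borrow the idea of "almost every function" from [15]. The dimension count in Lemma 2 follows the general strategy of [15] and [16]. The equivalence in Theorem 2 is an instance of the failure of cancellation for direct products of digraphs [17]. The proof of Theorem 3 uses classical Gaussian tilting and linear realization theory. It also reads hidden units from hyperplanes of singularities, as is done for ReLU networks with known inputs in [18].

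**Notation.** Random variables are bold. The symbol $\mathrm i$ is the imaginary unit, and $e_j$ is the $j$th coordinate vector. For tuples $I,J$ of distinct nodes, $z_I$ is the corresponding subvector and $A[I,J]$ the corresponding submatrix, in the order given. Node $j$ is a *parent* of $i$ if $a_{ij}\neq0$, and $j=i$ is allowed. A *source* is a node without parents. "Analytic" means real analytic.

## IV. Nonlinear Model

Put $\mathbf z_{i,n}=\sigma^{-1}(\mathbf y_{i,n})$, and from now on write $g,h$ for $g\circ\sigma,h\circ\sigma$. Then (1) becomes
$$
\boxed{\ \mathbf z_{i,n+1}=g(\mathbf z_{i,n})\sum_{j=1}^N a_{ij}\,h(\mathbf z_{j,n})+\mathbf x_{i,n+1}\ }\tag{2}
$$
The probes are $\mathcal S=(1,\dots,S)$, with $S\ge1$. A *network* is a real square matrix of any finite size $N\ge S$ in which every probe has a parent and every latent node has a directed path to a probe. Two networks are *isomorphic* if a relabeling of the latent nodes turns one into the other.

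**Assumption 1 (Noise).** The $\mathbf x_{i,n}$ are i.i.d. with a positive smooth density $q$. Its Fourier transform has no real zeros, and $\|q^{(k)}\|_{L^1}\le C^k k!$ for some $C$ and all $k\geq1$. □

Gaussian, logistic and Cauchy noise of any scale qualify.

**Assumption 2 (Saturation).** The functions $g,h$ belong to the space $\mathcal C$ of continuous functions on $\mathbb R$ with finite limits at $\pm\infty$, equipped with the supremum norm. □

This holds, for example, when $\sigma=\tanh$ and the nonlinearities in (1) are continuous on $[-1,1]$. We write $f=(g,h)\in\mathcal C^2$.

**Lemma 1 (Stationary law).** *Under Assumptions 1 and 2, for every real matrix $A$, the chain (2) has a unique stationary law. It converges to that law geometrically in total variation, uniformly in the initial state. For each $T\geq0$, the stationary density of $(\mathbf z_0,\dots,\mathbf z_T)$ is an analytic function of $(A,f)$ with values in $L^1$.*

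*Proof:* See Appendix A. ∎

Let $\mathcal X$ be a separable Banach space. Consider random elements
$$
\mathbf f=f_0+\sum_{k\ge1}\mathbf t_k\phi_k,\tag{3}
$$
where $f_0\in\mathcal X$, the $\phi_k$ span a dense subspace, $\sum_k\|\phi_k\|<\infty$, and the $\mathbf t_k$ are i.i.d. uniform on $[-1,1]$. A set is *negligible* if it is meager and every such $\mathbf f$ avoids it almost surely. Countable unions of negligible sets are negligible. "Almost every" means outside a negligible set.

For instance, polynomials in $\tanh$ are dense in $\mathcal C$. For any $g_0,h_0\in\mathcal C$ and any $\varepsilon>0$, a property of almost every pair therefore holds with probability one for
$$
g=g_0+\varepsilon\sum_{k\ge0}\mathbf t_k\frac{\tanh^k}{k!},\qquad h=h_0+\varepsilon\sum_{k\ge0}\mathbf t'_k\frac{\tanh^k}{k!},
$$
with independent uniform coefficients.

## V. Identifiability of the Latent Network

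### A. Gated Networks

**Theorem 1 (One instant determines the network).** *Fix a noise law satisfying Assumption 1. For almost every $(g,h)\in\mathcal C^2$, the following holds for all $S\geq 1$ and all networks $A,B$, of possibly different sizes. If $\mathbf z_{\mathcal S,0}$ has the same stationary law under $A$ and under $B$, then $A$ and $B$ are isomorphic.*

*Proof:* See Appendix B. ∎

The converse is immediate. In particular, the submatrix $A[\mathcal S,\mathcal S]$ sought in [1] is determined exactly.

### B. Networks without a Gate

The case $g\equiv1$ is the usual noisy recurrent neural network. Nothing in (2) then ties the inputs of a latent node to its own previous state, except through $A$. This creates an additional symmetry, and for almost every $h$ it is the only one.

**Theorem 2 (Exact ambiguity).** *Let Assumption 1 hold and let $g\equiv1$. For almost every $h\in\mathcal C$, the following holds for all $S$ and all networks $A,B$. The stationary processes $(\mathbf z_{\mathcal S,n})_{n\in\mathbb Z}$ have the same law if and only if the networks have the same size and there are permutations $\pi_n$, fixing every probe, such that*
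$$
b_{\pi_{n+1}(i),\,\pi_n(j)}=a_{ij}\qquad\text{for all } i,j \text{ and all } n\in\mathbb Z.\tag{4}
$$

*Proof:* See Appendix C. ∎

**Remark 1.** By (4), column $\pi_n(j)$ of $B$ is a rearrangement of column $j$ of $A$. Suppose that no latent column of $A$ is a rearrangement of another, as happens when the nonzero weights are distinct. Then $\pi_n$ does not depend on $n$, so the networks are isomorphic. □

### C. Unknown Nonlinearities

The next result restricts the networks, and in return treats an explicit class of unknown, node-dependent responses. Let $S=1$, and consider
$$
\mathbf z_{i,n+1}=\sum_{j}a_{ij}\big[\mathbf z_{j,n}+\psi_j(\mathbf z_{j,n})\big]+\mathbf x_{i,n+1}.\tag{5}
$$
Here $A$ has spectral radius below one, and each $\psi_j\in\mathcal C$ is nonconstant. The vectors $\mathbf x_n$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite. After rescaling $A$, this covers the response $\tanh z+\varepsilon z$ for any $\varepsilon\neq0$.

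The chain is Feller and its laws are tight, so a stationary solution exists. We take it two-sided, with each noise vector independent of the past. Put $R=\sum_{k\ge0}A^k\Sigma(A^k)^\top$ and $r_k=(A^kR)_{11}$.

**Assumption 3 (Nondegeneracy).**

(a) The Hankel matrix $[r_{a+b-1}]_{a,b=1}^N$ is invertible.

(b) If $i=j$ or $a_{ij}\ne0$, then $(A^k)_{ij}\ne0$ for all $k\ge1$. □

Condition (b) holds for all nonnegative matrices with positive diagonal.

**Proposition 1.** *Fix a digraph with all self-loops in which every node has a path to node 1. For each diagonal positive definite $\Sigma$, Assumption 3 holds for Lebesgue-almost all stable weights on this digraph. It also holds for almost all pairs of stable weights and positive definite $\Sigma$.*

**Theorem 3 (Unknown responses).** *Let $(A,\psi,\Sigma)$ and $(B,\psi',\Sigma')$ be systems of the form (5), both satisfying Assumption 3. Suppose that they have stationary solutions with the same law of $(\mathbf z_{1,n})_{n\in\mathbb Z}$. Then they have the same size and, after relabeling the latent nodes,*
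$$
\boxed{\ B=T^{-1}AT,\qquad T\text{ diagonal},\quad T_{11}=1\ }
$$
*In particular, they have the same digraph.*

*Proof:* Both statements are proved in Appendix D. ∎

The matrix $T$ cannot be removed, since rescaling latent states preserves the class (5).

## VI. Consistent Graph Learning

Return to (2). Let $\Phi_B(\omega)=\mathbb E\,e^{\mathrm i\omega^\top\mathbf z_{\mathcal S,0}}$ be the stationary characteristic function of the probes under network $B$. We regard it as an element of $L^2(\gamma)$, where $\gamma$ is the standard Gaussian measure on $\mathbb R^S$. Let $\mathcal K_\ell$ be the compact set of networks with at most $\ell$ nodes whose nonzero weights have modulus in $[1/\ell,\ell]$.

> **Algorithm 1: Stationary-law matching**
>
> **Input:** samples $z_{\mathcal S,1},\dots,z_{\mathcal S,n}$, the pair $(g,h)$ and the noise law.
>
> 1. Set $\widehat\Phi_n(\omega)=n^{-1}\sum_{k=1}^n e^{\mathrm i\omega^\top z_{\mathcal S,k}}$ and $\epsilon_n=n^{-1/2}\log n$.
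> 2. Find the least $\ell\le n$ with $\min_{B\in\mathcal K_\ell}\|\Phi_B-\widehat\Phi_n\|\le\epsilon_n$.
> 3. Return a minimizer $\widehat A_n$ for this $\ell$, or any network if there is no such $\ell$.

**Theorem 4 (Consistency).** *Let Assumption 1 hold, and let $(g,h)\in\mathcal C^2$ lie outside the exceptional set of Theorem 1. For every network $A$ there is $\alpha>0$ such that the following holds almost surely, from any initial state. After relabeling its latent nodes, $\widehat A_n$ has the size and the digraph of $A$ for all large $n$, and*
$$
\|\widehat A_n-A\|=O(\epsilon_n^{\alpha}).
$$
*On each digraph, one can take $\alpha=1$ for Lebesgue-almost all weights.*

*Proof:* See Appendix E. ∎

## VII. Illustrative Examples

In each example, node 1 is the only probe.

*Cycles.* Take a directed cycle with all weights equal to $a\neq0$. Without a gate, the stationary law of one node is that of the scalar chain $\mathbf z_{n+1}=a\,h(\mathbf z_n)+\mathbf x_{n+1}$, whatever the length. For almost every $(g,h)$, Theorem 1 shows that the histogram of one node determines both the length and $a$.

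*Time-varying labels.* Let
$$
A=\begin{pmatrix}0&1&1\\0&1&0\\0&0&1\end{pmatrix},\qquad B=\begin{pmatrix}0&1&1\\0&0&1\\0&1&0\end{pmatrix}.
$$
These networks are not isomorphic, but (4) holds if $\pi_n$ swaps nodes 2 and 3 at odd times. Without a gate, no choice of $h$ separates them. For almost every $(g,h)$, their histograms at node 1 already differ.

*Linear dynamics.* In (5), take $\psi\equiv0$ and identity noise covariance. For any orthogonal $O$ fixing $e_1$, the matrices $A$ and $O^\top AO$ give the same probed process. For $N\geq 3$ their digraphs can differ. Theorem 3 removes this ambiguity however small the nonconstant terms $\psi_j$ are.

## VIII. Beyond the Present Results

Theorems 1 and 2 do not certify any prescribed nonlinearity, and some exceptions are unavoidable. For example, if $g$ is even, $h$ is odd and the noise is symmetric, the signs of latent states can be flipped.

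The constants in Theorem 4 depend on the network, and we give no bound on their growth with its size or depth. Algorithm 1 is an exhaustive search. Efficient recovery remains open, and our results do not show consistency of the partial Granger estimator of [1].

## Appendix A: Proof of Lemma 1

Let $m(z)$ be the vector with entries $g(z_i)\sum_j a_{ij}h(z_j)$, and let $q_N(z)=\prod_iq(z_i)$. Densities evolve under
$$
(P_mp)(z')=\int q_N(z'-m(z))\,p(z)\,dz.
$$
Since $m$ is bounded, there is $\delta>0$ with $q_N(z'-m(z))\ge\delta$ for all $z$ and all $z'\in[0,1]^N$. Hence $P_m$ contracts signed measures of mass zero by the factor $1-\delta$. This gives existence, uniqueness and uniform geometric convergence. The stationary density is
$$
p_m=q_N+(\mathrm{Id}-P_m)^{-1}(P_mq_N-q_N),
$$
with the inverse taken on the integrable functions of integral zero.

Expand $q_N(\cdot-m(z)-m'(z))$ in powers of $m'(z)$. By Assumption 1, the term of degree $k$ and the remainder after degree $k-1$ both have $L^1$ norm at most $(NC\|m'\|_\infty)^k$. Thus $m\mapsto P_m$ is analytic in operator norm. The same holds for the operator that appends one time step to a path density. Operator inversion is analytic, and $m$ is a continuous trilinear function of $(g,A,h)$. The lemma follows. ∎

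## Appendix B: Proof of Theorem 1

A *finite-codimensional manifold* in $\mathcal X$ is a nonempty set $\{f\in\mathcal O:u(f)=0\}$, where $\mathcal O$ is open and $u:\mathcal O\to\mathbb R^r$ is $C^1$ with surjective derivative. We allow $r=0$.

**Lemma 2.** *Let $\mathcal X$ be a separable Banach space and $\mathcal F$ a countable family of analytic functions $\mathbb R^d\times\mathcal X\to\mathbb R$. Put*
$$
\mathcal Z_\theta=\{f:F(\theta,f)=0\text{ for all }F\in\mathcal F\}.
$$
*The union of those $\mathcal Z_\theta$ that contain no finite-codimensional manifold is negligible.*

*Proof:* Fix directions $\phi_k$ as in (3), and let $\partial_k$ be the derivative along $\phi_k$. Let $\mathcal R$ be the smallest ring of functions that contains $1$ and $\mathcal F$ and is closed under all $\partial_k$. It is countable.

Define the *rank* of a point $(\theta,f)$ as the supremum of the integers $r\ge0$ for which there are $u_1,\dots,u_r\in\mathcal R$ and indices $k_1,\dots,k_r$ such that, at that point,
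$$
u_1=\dots=u_r=0,\qquad D:=\det[\partial_{k_a}u_b]_{a,b=1}^r\ne0.\tag{6}
$$
For $r=0$ we set $D=1$.

*Points of rank greater than $d$.* Passing to a minor, we may take $r=d+1$ in (6). For each choice of the $u_b$, the $k_a$ and an integer $\ell\geq1$, let
$$
\mathcal E=\{f:\ u(\theta,f)=0\text{ and }|D(\theta,f)|\ge1/\ell\text{ for some }\|\theta\|\le\ell\}.
$$
This set is closed. For any $f$, the pairs $(\theta,t)\in\mathbb R^d\times\mathbb R^{d+1}$ for which (6) holds at $(\theta,f+\sum_at_a\phi_{k_a})$ form a smooth manifold of dimension $d$, possibly empty. Its projection to $\mathbb R^{d+1}$ has Lebesgue measure zero.

Thus $\mathcal E$ has empty interior and, by Fubini's theorem, probability zero under (3). There are countably many such sets. It remains to treat the points of rank at most $d$.

*Points of finite rank.* Let $f\in\mathcal Z_\theta$, and let $(\theta,f)$ have finite rank $r$, witnessed by (6). We show that $\mathcal Z_\theta$ contains a finite-codimensional manifold. Keep $\theta$ fixed and suppress it.

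The analytic implicit function theorem gives, for $\eta$ in a small ball of $\mathcal X$, a unique small $c(\eta)\in\mathbb R^r$ such that
$$
\Gamma(\eta)=f+\eta+\sum_ac_a(\eta)\phi_{k_a}
$$
satisfies $u(\Gamma(\eta))=0$. Shrink the ball so that $D$ vanishes neither at $f+\eta$ nor at $\Gamma(\eta)$.

For $v\in\mathcal R$, let $L_kv\in\mathcal R$ be the Jacobian determinant of $(u_1,\dots,u_r,v)$ along $(\phi_{k_1},\dots,\phi_{k_r},\phi_k)$. Differentiating $u\circ\Gamma=0$ and performing row operations gives
$$
\partial_k(v\circ\Gamma)=(L_kv/D)\circ\Gamma.
$$
Consequently,
$$
\partial_k\Big(\frac{v}{D^\ell}\circ\Gamma\Big)=\frac{D\,L_kv-\ell\,v\,L_kD}{D^{\ell+2}}\circ\Gamma.\tag{7}
$$
If $v(f)=0$, then $L_kv(f)=0$ by maximality of $r$. The numerator in (7) is then again an element of $\mathcal R$ vanishing at $f$. By induction, all iterated derivatives of $v\circ\Gamma$ along the $\phi_k$ vanish at $0$.

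These directions span a dense subspace, so all Fréchet derivatives vanish at $0$. By analyticity, $v\circ\Gamma=0$ on the whole ball. This applies to every $v\in\mathcal F$. Since $\Gamma(\eta)=f+\eta$ whenever $u(f+\eta)=0$, the set $\mathcal Z_\theta$ contains $\{u=0\}$ near $f$. ∎

Call a function in $\mathcal C$ a *staircase* if it takes only countably many values outside some Lebesgue-null set. Staircases form a linear subspace. It is dense: take a fine piecewise linear approximation and replace each piece by a rescaled Cantor function.

**Lemma 3.** *(a) Pairs of staircases are dense in every finite-codimensional manifold in $\mathcal C^2$. The analogous statement holds in $\mathcal C$.*

*(b) If $\mathcal W$ is a subspace of finite codimension in $\mathcal C$, every Borel function $\mathbb R\to\mathbb R$ is an almost-everywhere limit of elements of $\mathcal W$.*

*Proof:* (a) Let $u(f)=0$. By density, there are staircase pairs $s_1,\dots,s_r$ that $u'(f)$ maps to a basis of $\mathbb R^r$. For a staircase pair $\tilde f$ near $f$, the implicit function theorem gives $c\in\mathbb R^r$ with $u(\tilde f+\sum_a c_as_a)=0$, and $c\to0$ as $\tilde f\to f$.

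(b) Let $L^0$ be the space of Borel functions modulo null sets, with convergence in standard Gaussian measure. Write $\mathcal C=\mathcal W+\mathcal V$ with $\dim\mathcal V<\infty$, and let $\overline{\mathcal W}$ be the closure in $L^0$. The sum $\overline{\mathcal W}+\mathcal V$ is closed and dense. Hence $L^0/\overline{\mathcal W}$ is a finite-dimensional Hausdorff space.

However, $L^0$ has no nonzero continuous linear functional. Indeed, every function is the average of $n$ functions supported on sets of measure $1/n$, so the only convex neighborhood of zero is the whole space. Thus $\overline{\mathcal W}=L^0$. Passing to a subsequence gives convergence almost everywhere. ∎

Now fix networks $A,B$ and a finite-codimensional manifold $\mathcal M\subset\mathcal C^2$. For a tuple $I=(i_1,\dots,i_m)$ of distinct nodes of $A$, and Borel functions $v,w$, define a function of the state $z$ by
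$$
U_I(v,w)=\Big(v(z_{i_a})\sum_ja_{i_aj}\,w(z_j)\Big)_{a=1}^m.
$$
For tuples in $B$, use the weights of $B$. Let $\mathbb E_f^A$ and $\mathbb E_f^B$ denote integration against the stationary densities.

Let $\mathcal L_A,\mathcal L_B$ be finite lists of $m$-tuples in the two networks. A tuple may occur more than once in a list. We say that the lists *match* if
$$
\sum_{I\in\mathcal L_A}\mathbb E^A_f\,\chi(z_I)=\sum_{I\in\mathcal L_B}\mathbb E^B_f\,\chi(z_I)\tag{8}
$$
for all $f\in\mathcal M$ and all bounded continuous $\chi$. Taking $\chi=1$ shows that matching lists have equal length.

**Lemma 4 (Decoupling).** *If the lists match, then*
$$
\sum_{I\in\mathcal L_A}\mathbb E^A_f\,\chi(U_I(v,w))=\sum_{I\in\mathcal L_B}\mathbb E^B_f\,\chi(U_I(v,w))
$$
*for all $f\in\mathcal M$, all bounded Borel $\chi$, and all countably valued Borel functions $v,w$.*

*Proof:* Let $\Delta_f(\xi;v,w)$ be the difference of the two sides for $\chi(u)=e^{\mathrm i\xi^\top u}$. By Fourier uniqueness, it suffices to show that $\Delta$ vanishes. By Lemma 1 and dominated convergence, we may pass to the limit in $\Delta$ whenever $f$ converges in norm and the integrands converge Lebesgue-almost everywhere.

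By (2), $\mathbf z_{I,1}$ is $U_I(g,h)$ evaluated at $\mathbf z_0$, plus independent noise. The characteristic function of that noise is nowhere zero and is the same for all $m$-tuples. Stationarity and (8) therefore give
$$
\Delta_f(\xi;g,h)=0\qquad\text{for all }\xi\in\mathbb R^m,\ f=(g,h)\in\mathcal M.\tag{9}
$$

*Replacing $h$.* Fix $\xi$ and a staircase pair $f=(g,h)\in\mathcal M$. The functions $w$ for which $(0,w)$ is tangent to $\mathcal M$ at $f$ form a subspace of finite codimension. For such a $w$, the manifold contains a curve
$$
f_\varepsilon=(g_\varepsilon,h_\varepsilon)=f+\varepsilon(0,w)+o(\varepsilon).
$$
By bilinearity, as $\lambda\to\infty$,
$$
\lambda\,U_I(g_{1/\lambda},h_{1/\lambda})=\lambda\,U_I(g,h)+U_I(g,w)+o(1).\tag{10}
$$
Outside null sets, the functions $\xi^\top U_I(g,h)$ from both lists take values in a countable set $\{c_1,c_2,\dots\}$. By Dirichlet's simultaneous approximation theorem, there is a positive integer multiple $\lambda_k$ of $k$ such that
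$$
|e^{\mathrm i\lambda_kc_l}-1|<1/k\qquad\text{for all }l\le k.
$$
Apply (9) at the pair $f_{1/\lambda_k}$ and the frequency $\lambda_k\xi$. By (10), the integrands converge almost everywhere to $e^{\mathrm i\xi^\top U_I(g,w)}$. Hence
$$
\Delta_f(\xi;g,w)=0.\tag{11}
$$
Lemma 3(b) extends (11) to all Borel $w$. Lemma 3(a) then extends it to all $f=(g,h)\in\mathcal M$.

*Replacing $g$.* Fix a countably valued $w$ and a staircase pair $f\in\mathcal M$. Take a curve in $\mathcal M$ with tangent $(v,0)$ at $f$. Pointwise,
$$
\lambda\,U_I(g_{1/\lambda},w)=\lambda\,U_I(g,w)+U_I(v,w)+o(1).
$$
The functions $U_I(g,w)$ are countably valued outside null sets. Repeating the argument with (11) in place of (9) gives $\Delta_f(\xi;v,w)=0$. Lemma 3 extends this first to all Borel $v$ and then to all $f\in\mathcal M$. ∎

Call a tuple *admissible* if every source in it is a parent of one of its members. An *extension* of an admissible tuple $I$ is an ordering $J$ of the set of members and parents of $I$, such that $j_a=i_a$ whenever $i_a$ is not a source. It is a *$K$-extension* if $A[I,J]=K$, and likewise in $B$. Extensions are admissible.

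**Lemma 5 (One layer).** *Suppose that two lists of admissible tuples match. Fix a matrix $K$, and replace each tuple by all its $K$-extensions. The resulting lists match.*

*Proof:* Let $K$ be $m\times m'$. We may assume that some $K$-extension exists, since otherwise both new lists are empty. Then $m'\ge m$, and admissibility implies
$$
\text{for each }b\le m',\quad\text{column }b\text{ of }K\text{ is nonzero, or }b\le m\text{ and row }b\text{ is nonzero.}\tag{12}
$$

Choose real numbers $v_k,w_k$, $k\in\mathbb Z$, that are algebraically independent over the countable field generated by the entries of $A$ and $B$. For $\delta>0$, let $v=v_k$ and $w=w_k$ on the cell $[k\delta,(k+1)\delta)$. Write $k_j=\lfloor z_j/\delta\rfloor$ for the cell of node $j$. For a tuple $\ell$ of $m'$ distinct integers, put
$$
u(\ell)=\Big(v_{\ell_a}\sum_bK_{ab}\,w_{\ell_b}\Big)_{a=1}^m.
$$
Suppose that all nodes occupy different cells. We claim that
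$$
U_I(v,w)=u(\ell)\iff \ell=(k_{j_1},\dots,k_{j_{m'}})\text{ for some }K\text{-extension }J\text{ of }I.\tag{13}
$$
The implication from right to left follows by substitution.

Conversely, by algebraic independence, the equality on the left is an identity of polynomials in the $v_k,w_k$. So row $a$ of $K$ is nonzero exactly when $i_a$ is not a source, and in that case $k_{i_a}=\ell_a$. Moreover, for every $a$, the linear forms $\sum_ja_{i_aj}w_{k_j}$ and $\sum_bK_{ab}w_{\ell_b}$ coincide.

Together with (12), this shows that the $\ell_b$ are exactly the cells of the parents of $I$ and of the members of $I$ that are not sources. By admissibility, these are all the members and parents of $I$. Listing them in the order $\ell$ gives a $K$-extension, which proves (13).

For a bounded continuous $\chi$ on $\mathbb R^{m'}$, define
$$
\chi_\delta(y)=\sum_{\ell:\,u(\ell)=y}\chi(\delta\ell).
$$
By (12), the value $u(\ell)$ determines the set $\{\ell_1,\dots,\ell_{m'}\}$. Hence $|\chi_\delta|\le m'!\,\|\chi\|_\infty$. When the cells are distinct, (13) gives
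$$
\chi_\delta(U_I(v,w))=\sum_{J}\chi(\delta k_{j_1},\dots,\delta k_{j_{m'}}),
$$
where $J$ ranges over the $K$-extensions of $I$.

The stationary laws have densities, so the cells are distinct with probability tending to one as $\delta\to0$. Apply Lemma 4 to $\chi_\delta$ and let $\delta\to0$. This gives (8) for the new lists. ∎

*Proof of Theorem 1:* There are countably many choices of $S$ and of the two sizes, so we may fix them. Apply Lemma 2 with $\theta=(A,B)$, taking for $\mathcal F$ the real and imaginary parts of $\Phi_A(\omega)-\Phi_B(\omega)$, $\omega\in\mathbb Q^S$. These functions are analytic by Lemma 1. It suffices to prove that networks $A,B$ are isomorphic whenever their probed laws agree on a finite-codimensional manifold $\mathcal M$.

In that case, the two lists consisting of the single tuple $\mathcal S$ match. This tuple is admissible, because it contains no source.

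In $A$, start from $I_0=\mathcal S$, and obtain $I_{t+1}$ by appending to $I_t$ its parents that are not yet listed. For some $k$, the tuple $I_k=I_{k+1}$ lists all nodes. Apply Lemma 5 successively with $K=A[I_t,I_{t+1}]$ for $t=0,\dots,k$. The lists in $A$ stay nonempty, and so do the matching lists in $B$. Thus $B$ has successive extensions $J_0=\mathcal S,J_1,\dots,J_{k+1}$ with
$$
B[J_t,J_{t+1}]=A[I_t,I_{t+1}].
$$
The probes keep the first $S$ positions throughout.

The tuples $J_k$ and $J_{k+1}$ have equal length, so they list the same set. That set contains the probes and is closed under taking parents, so it contains all nodes of $B$. The two orderings differ only by a permutation of sources, whose rows are zero. Therefore
$$
B[J_{k+1},J_{k+1}]=B[J_k,J_{k+1}]=A[I_k,I_k],
$$
which is the required isomorphism. ∎

## Appendix C: Proof of Theorem 2

*Sufficiency.* Given (4) and a stationary solution $\mathbf z$ for $A$, set $\mathbf z'_{\pi_n(i),n}=\mathbf z_{i,n}$. This process solves the recursion for $B$ at all $n\in\mathbb Z$, with permuted and hence i.i.d. noise. By the uniform convergence in Lemma 1, it is stationary. Its probed coordinates are unchanged.

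*Necessity.* Apply Lemma 2 in $\mathcal C$ to the differences of all finite-dimensional characteristic functions of the probed processes, at rational frequencies. We may then assume that the two processes agree in law for every $h$ in a finite-codimensional manifold $\mathcal M$. We follow Appendix B, carrying the past of the probes along.

All tuples now begin with $\mathcal S$. An extension of $I$ is an ordering, beginning with $\mathcal S$, of the set of probes and parents of $I$. Put $\mathbf r_T=(\mathbf z_{\mathcal S,0},\dots,\mathbf z_{\mathcal S,-T})$. Two lists match if, for all $T$ and all $h\in\mathcal M$, the laws of $(\mathbf z_{I,1},\mathbf r_T)$ have the same sum over both lists.

The noise at time 1 is independent of $(\mathbf z_0,\mathbf r_T)$. So (9) holds with an additional factor $e^{\mathrm i\omega^\top\mathbf r_T}$ in each integrand. Keep $\omega$ fixed and carry out the step "Replacing $h$", using the continuity of path densities from Lemma 1. It follows that, for every Borel $w$, the summed laws of $(U_I(1,w),\mathbf r_T)$ agree, with $U_I$ evaluated at $\mathbf z_0$.

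The cells $k_1,\dots,k_S$ of the probes at time 0 are functions of $\mathbf r_T$. In the proof of Lemma 5, compare $(U_I(1,w),k_1,\dots,k_S)$ with
$$
u(\ell)=\Big(\big(\textstyle\sum_bK_{ab}w_{\ell_b}\big)_{a=1}^m,\ \ell_1,\dots,\ell_S\Big).
$$
Every column $b>S$ of $K$ is nonzero. Hence $u(\ell)$ again determines the set $\{\ell_b\}$, and comparing coefficients gives (13) for this augmented vector. Let $\chi$ also depend on $\mathbf z_{\mathcal S,-1},\dots,\mathbf z_{\mathcal S,-T}$, and let $\delta\to0$. Since $T$ is arbitrary, stationarity shows that the lists of $K$-extensions match.

Start from $\mathcal S$. In either network, the $t$th extension lists the nodes having a path of length at most $t$ to a probe. For large $t$ it lists all nodes, so the two sizes equal some $N$. Choose the extensions in $A$ to be $(1,\dots,N)$ from then on. We obtain arbitrarily long sequences of orderings of the nodes of $B$ with $B[J_t,J_{t+1}]=A$.

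In a long enough sequence, two orderings coincide. Extend the segment between them periodically to all $t\in\mathbb Z$, and let $\pi_{-t}(i)$ be the $i$th entry of $J_t$. This gives (4). ∎

## Appendix D: Proofs of Theorem 3 and Proposition 1

Iterating (5) gives
$$
\mathbf z_n=\boldsymbol\zeta_n+\sum_{k\ge1}A^k\psi(\mathbf z_{n-k}),\qquad\boldsymbol\zeta_n=\sum_{k\ge0}A^k\mathbf x_{n-k}.\tag{14}
$$
Thus $\boldsymbol\zeta$ is Gaussian, and $\mathbf z_n-\boldsymbol\zeta_n$ is bounded by a constant. Define sequences indexed by $n\in\mathbb Z$:
$$
\eta_{j,t}[n]=\begin{cases}(A^{n-t})_{1j},&n>t,\\0,&n\le t,\end{cases}\qquad c_{j,t}[n]=\mathbb E[\boldsymbol\zeta_{j,t}\boldsymbol\zeta_{1,n}].
$$
We regard them as continuous linear functionals on $\ell^1(\mathbb Z)$. They satisfy
$$
c_{j,t}[t-k]=e_j^\top A^kRe_1\quad(k\ge0),\qquad\sum_{j,t}|\eta_{j,t}(\lambda)|\le \text{const}\cdot\|\lambda\|_1.\tag{15}
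$$
Let $Q(\lambda)$ be the variance of $\mathbf X=\sum_n\lambda_n\boldsymbol\zeta_{1,n}$.

**Lemma 6.** *Let $\lambda\in\ell^1(\mathbb Z)$. As $s\to+\infty$,*
$$
\log\mathbb E\exp\Big(s\sum_n\lambda_n\mathbf z_{1,n}\Big)=\tfrac12s^2Q(\lambda)+O(s).
$$
*If $c_{j,t}(\lambda)=0$ for at most one pair $(j,t)$, the remainder is $s\Lambda(\lambda)+o(s)$, where $\Lambda=\sum_{j,t}\Lambda_{j,t}$ and*
$$
\Lambda_{j,t}(\lambda)=\begin{cases}\eta_{j,t}(\lambda)\,\psi_j(\pm\infty),&\pm c_{j,t}(\lambda)>0,\\ \sup_z\eta_{j,t}(\lambda)\,\psi_j(z),&c_{j,t}(\lambda)=0.\end{cases}
$$

*Proof:* By (14), $\sum_n\lambda_n\mathbf z_{1,n}=\mathbf X+\mathbf Y$, where $\mathbf Y=\sum_{j,t}\eta_{j,t}(\lambda)\psi_j(\mathbf z_{j,t})$ is bounded. Let $\mathbb P_s$ have density $e^{s\mathbf X-s^2Q/2}$ with respect to $\mathbb P$. The remainder equals $\log\mathbb E_se^{s\mathbf Y}$, which is $O(s)$.

Under $\mathbb P_s$, the variable $\boldsymbol\zeta_{j,t}$ has law $\mathcal N(s\,c_{j,t}(\lambda),R_{jj})$. The density factors over the noise vectors, so $\mathbf x_t$ remains Gaussian with covariance $\Sigma$ and independent of the past.

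Fix $\varepsilon>0$. Retain finitely many terms, including the one with $c_{j,t}(\lambda)=0$ if it exists, so that the omitted terms change $\mathbf Y$ and $\Lambda$ by at most $\varepsilon$ each. Outside an event of $\mathbb P_s$-probability $O(e^{-\kappa s^2})$, for some $\kappa>0$, every retained pair with $c_{j,t}(\lambda)\ne0$ satisfies
$$
|\boldsymbol\zeta_{j,t}-s\,c_{j,t}(\lambda)|\le s\,|c_{j,t}(\lambda)|/2.
$$
For large $s$, the sum of these terms of $\mathbf Y$ is then within $\varepsilon$ of the sum of the corresponding $\Lambda_{j,t}$. Thus $\mathbf Y\le\Lambda+3\varepsilon$ outside the exceptional event. Since $\mathbf Y$ is bounded, $\limsup s^{-1}\log\mathbb E_se^{s\mathbf Y}\le\Lambda+3\varepsilon$.

For the lower bound, suppose that $c_{j,t}(\lambda)=0$. Choose a bounded open interval on which $\eta_{j,t}(\lambda)\psi_j$ is within $\varepsilon$ of its supremum. By (14), the laws of $\mathbf z_{j,t}$ under the $\mathbb P_s$ are tight. This variable is also the sum of a $\mathcal N(0,\Sigma_{jj})$ variable and an independent one, whose laws are therefore tight. So it visits the interval with probability bounded below in $s$.

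Whether or not such a pair exists, $\mathbb P_s[\mathbf Y\ge\Lambda-4\varepsilon]$ is thus bounded away from zero for large $s$. Letting $\varepsilon\to0$ finishes the proof. ∎

*Proof of Theorem 3:* Since $r_{a+b-1}=(e_1^\top A^{a-1})A(A^{b-1}Re_1)$, Assumption 3(a) implies that $A$ is invertible and that, for every $k_0\ge0$,
$$
\{e_1^\top A^k\}_{k\ge k_0}\quad\text{and}\quad\{A^kRe_1\}_{k\ge k_0}\quad\text{each span }\mathbb R^N.\tag{16}
$$
In particular, every node has a path to node 1. The sequence $\eta_{j,t}$ is nonzero and vanishes on a left half-line, whereas $c_{j,t}$ vanishes on no left half-line. Hence $\eta_{j,t}$ is not a multiple of $c_{j,t}$.

*Step 1: the hyperplanes $\ker c_{j,t}$ are distinct.* Suppose that $c_{j,t}=\beta c_{j',t'}$ with $t\ge t'$. By (15) and (16), $e_j^\top A^{t-t'}=\beta e_{j'}^\top$. The $j$th entry on the left is nonzero by Assumption 3(b), so $j=j'$. A nonzero summable sequence is not proportional to a nontrivial shift of itself, so $t=t'$.

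*Step 2: the law determines the hyperplanes.* Primes now denote the quantities of the second system. By Lemma 6, $Q=Q'$, and $\Lambda=\Lambda'$ wherever the lemma defines both.

Put $\Omega(\lambda)=\Lambda(\lambda)+\Lambda(-\lambda)$. A pair with $c_{j,t}(\lambda)\neq0$ contributes
$$
\eta_{j,t}(\lambda)\,[\psi_j(+\infty)-\psi_j(-\infty)]\,\operatorname{sign}c_{j,t}(\lambda)
$$
to $\Omega$. A pair with $c_{j,t}(\lambda)=0$ contributes $o_j|\eta_{j,t}(\lambda)|$, where $o_j=\sup\psi_j-\inf\psi_j>0$.

Let $\mathcal H=\ker c_{j,t}$. Take $\lambda\in\mathcal H$ lying on no other hyperplane of either system. By Baire's theorem, such points are dense in $\mathcal H$. Fix $\mu\notin\mathcal H$, and let $\varepsilon\downarrow0$ while avoiding the countably many values for which $\lambda\pm\varepsilon\mu$ lies on a hyperplane. By (15) and dominated convergence,
$$
\Omega(\lambda)-\lim\tfrac12\big[\Omega(\lambda+\varepsilon\mu)+\Omega(\lambda-\varepsilon\mu)\big]=o_j|\eta_{j,t}(\lambda)|.\tag{17}
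$$
If $\mathcal H$ were not a hyperplane of the second system, the same computation for $\Omega'$ would give zero. But $\eta_{j,t}$ does not vanish identically on $\mathcal H$. Hence $\mathcal H=\ker c'_{j',t'}$ for some $(j',t')$, and (17) gives $o'_{j'}|\eta'_{j',t'}|=o_j|\eta_{j,t}|$ on $\mathcal H$.

Real linear functionals of equal modulus agree up to sign. So, for some $\alpha\ne0$, the functional $\eta'_{j',t'}-\alpha\eta_{j,t}$ vanishes on $\mathcal H$ and is a multiple of $c_{j,t}$. It vanishes on a left half-line, so it is zero.

By symmetry and Step 1, the correspondence $(j,t)\mapsto(j',t')$ is a bijection that commutes with time shifts. The sizes are therefore equal. After relabeling, there are integers $\tau_j$ and nonzero numbers $\alpha_j,\beta_j$ with
$$
\eta'_{j,0}=\alpha_j\,\eta_{j,-\tau_j},\qquad c'_{j,0}=\beta_j\,c_{j,-\tau_j}.\tag{18}
$$
Since $Q=Q'$, we have $c'_{1,0}=c_{1,0}$. Thus node 1 keeps its label, $\tau_1=0$ and $\beta_1=1$.

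*Step 3: the delays vanish.* Define matrices $T,W$ by
$$
Te_j=\alpha_jA^{\tau_j}e_j,\qquad e_j^\top W=\beta_je_j^\top A^{-\tau_j}.
$$
For large $n$ and $k$, (18) reads
$$
e_1^\top B^n=e_1^\top A^nT,\qquad B^kR'e_1=WA^kRe_1.\tag{19}
$$
Multiply these identities and use $r'_{n+k}=r_{n+k}$ together with (16). This shows that $W=T^{-1}$. The off-diagonal entries of $WT$ therefore vanish:
$$
(A^{\tau_j-\tau_i})_{ij}=0\qquad(i\ne j).
$$
By Assumption 3(b), $\tau_j\le\tau_i$ along every edge $j\to i$ of $A$. Following paths to node 1 gives $\tau_j\le0$ for all $j$. Exchanging the two systems replaces $\tau_j$ by $-\tau_j$, so all $\tau_j$ are zero.

Thus $T$ is diagonal, with $T_{11}=1/\beta_1=1$. Finally, (19) gives $e_1^\top A^n(AT-TB)=0$ for large $n$. By (16), $AT=TB$. ∎

*Proof of Proposition 1:* Each of the countably many entries in Assumption 3(b) is a polynomial in the weights that is positive for positive weights. It therefore vanishes only on a null set.

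The determinant in (a) is a rational function of the weights and $\Sigma$, because $R=ARA^\top+\Sigma$. It suffices to find, for each diagonal $\Sigma$, one stable choice of weights where it is nonzero.

Give the self-loops distinct weights $a_j\in(0,1)$. Give weight $\varepsilon$ to the edges of a spanning tree directed toward node 1, and weight zero to all other edges. Then $r_k=\sum_j\rho_ja_j^k$ for some numbers $\rho_j$, and the determinant equals
$$
\prod_j\rho_ja_j\prod_{i<j}(a_i-a_j)^2.
$$
Let $\mathcal P_j$ be the set of nodes on the tree path from $j$ to 1, including both ends, and let $d_j$ be the length of that path. The spectral density is
$$
\sum_{k\in\mathbb Z}r_{|k|}u^k=\sum_j\Sigma_{jj}\,\varepsilon^{2d_j}\prod_{l\in\mathcal P_j}\frac1{(1-a_lu)(1-a_l/u)}.
$$
The residue of this rational function at $u=1/a_j$ is a nonzero multiple of $\varepsilon^{2d_j}$ plus higher powers of $\varepsilon$. So all $\rho_j$ are nonzero for small $\varepsilon>0$. ∎

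## Appendix E: Proof of Theorem 4

Let $\chi$ be a real Borel function with $|\chi|\le1$ and stationary mean $\bar\chi$. By Lemma 1, the function
$$
H(z)=\sum_{k\ge0}\big(\mathbb E[\chi(\mathbf z_k)\mid\mathbf z_0=z]-\bar\chi\big)
$$
is bounded uniformly in $\chi$. It satisfies $\chi(z)-\bar\chi=H(z)-\mathbb E[H(\mathbf z_1)\mid\mathbf z_0=z]$. Hence $\sum_{k=1}^n(\chi(\mathbf z_k)-\bar\chi)$ is a martingale with bounded increments plus a bounded term.

Azuma's inequality then gives, for some $\kappa>0$ and uniformly in $\omega$,
$$
\mathbb P\big[|\widehat\Phi_n(\omega)-\Phi_A(\omega)|>\epsilon_n/2\big]=O(e^{-\kappa\log^2n}).
$$
Moreover,
$$
\|\widehat\Phi_n-\Phi_A\|^2\le\epsilon_n^2/4+4\gamma\{\omega:|\widehat\Phi_n(\omega)-\Phi_A(\omega)|>\epsilon_n/2\}.
$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely $\|\widehat\Phi_n-\Phi_A\|\le\epsilon_n$ for all large $n$.

Choose $\ell_0$ with $A\in\mathcal K_{\ell_0}$. For large $n$, the algorithm returns $\widehat A_n\in\mathcal K_{\ell_0}$ with $\|\Phi_{\widehat A_n}-\Phi_A\|\le2\epsilon_n$. By continuity and Theorem 1, every limit point is isomorphic to $A$. Since $\mathcal K_{\ell_0}$ is compact, $\widehat A_n\to A$ after relabeling. Size and support are locally constant on $\mathcal K_{\ell_0}$, so they are eventually correct.

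On the space of weights supported by the true digraph, the function $B\mapsto\|\Phi_B-\Phi_A\|^2$ is analytic and has an isolated zero at $A$. The Łojasiewicz inequality [19] states that a nonnegative analytic function dominates a positive multiple of some power of the distance to an isolated zero, near that zero. Thus $\|B-A\|\le C'\|\Phi_B-\Phi_A\|^\alpha$ near $A$, for some $C',\alpha>0$. This gives the rate.

We can take $\alpha=1$ wherever the derivative of $B\mapsto\Phi_B$ is injective. The Gram determinant of this derivative is analytic, so it is either nonzero almost everywhere or identically zero. In the second case, take an open set of nonzero weights on which the rank is maximal. Locally on that set, the kernel contains a smooth nonvanishing vector field, and $\Phi_B$ is constant along its integral curves. This contradicts Theorem 1, because a network has only finitely many relabelings. ∎
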